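\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\begin{center}
{\LARGE The limits of strong consistency for a discretely observed\\[1mm] Peano equation driven by small fractional noise}\\[4mm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Nakajima, Nakamura and Shimizu proved strong consistency of the least squares estimator for Lipschitz drifts under small fractional noise. We examine the H\"older drift $\theta\sgn(x)|x|^\gamma$, where $H<\gamma<1$ and $H$ is the Hurst index. The process starts at $0$ and is observed at $n=\lceil\eps^{-p}\rceil$ equidistant times, and one noise path serves for all noise levels $\eps$. For every $p>0$, the parameter $\theta\in\R$ can be estimated consistently in probability. If $H=1/2$, however, no estimator is strongly consistent at all $\theta$, even with a continuous record. If $H\ne1/2$, such an estimator exists for $p>p_c$ and does not exist for $p<p_c$, where
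\[
p_c=\frac{6-4H}{7-4H}\cdot\frac{1-\gamma}{1-H(1-\gamma)} .
\]
The least squares estimator fails to be strongly consistent at every $\theta>0$, for all $H$ and $p$.
\end{abstract}

\section{Introduction}
Let $W$ be a fractional Brownian motion with known Hurst index $H\in(0,1)$, and fix $\gamma\in(H,1)$. Consider the equation
\begin{equation}\label{sde}
X^{\theta,\eps}_t=\theta\int_0^t b(X^{\theta,\eps}_s)\,ds+\eps W_t\quad(0\le t\le1),\qquad b(x)=\sgn(x)|x|^\gamma ,
\end{equation}
with unknown $\theta\in\R$ and known $\eps>0$. We ask how many observations $(X^{\theta,\eps}_{k/n})_{k=1}^n$ are needed for some estimator to converge to $\theta$ almost surely as $\eps\downarrow0$.

Estimation under small fractional or Volterra noise has been developed for regular drifts (see Nakajima and Shimizu \cite{NS}; Nakajima \cite{N}; Gloter and Yoshida \cite{GY}). Our question comes from Nakajima, Nakamura and Shimizu \cite{NNS}, whose limit theorems are almost sure ones: the path $W$ is held fixed while $\eps$ decreases. Under Lipschitz and identifiability conditions they show that the least squares estimator (LSE) is strongly consistent, provided that $\eps^2n^{1-H}\to0$ when $H\le1/2$. In particular, $n$ may grow arbitrarily slowly. In \eqref{sde}, where $\gamma$ may be as close to $1$ as we like, the LSE loses this property. Moreover, every strongly consistent estimator needs a definite power of $1/\eps$ observations when $H\neq1/2$, and we find the exact exponent. When $H=1/2$, no number of observations is enough.

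For $\theta>0$, equation \eqref{sde} is the standard example of the Peano phenomenon. Its solution converges in law to a mixture of the two extremal solutions of the noiseless equation (see Bafico and Baldi \cite{BB} and Delarue and Flandoli \cite{DF} for $H=1/2$; Pilipenko and Proske \cite{PP} and Gassiat and M\k{a}dry \cite{GM} for fractional noise). Li and Zhang \cite{LZ} point out, in a Brownian example, that such a limit does not hold in probability. Bass and Burdzy \cite{BaBu} study equations of this type by local times and time reversal. Meerson and Sasorov \cite{MS} observe, at the level of the action functional, that nonlinear equations with fractional noise are not reversible. The number of samples needed to detect irreversibility is studied in a different setting by Aznagulov \cite{Az}. We know of no earlier lower bound for almost sure estimation in the zero-noise limit.

The mechanism is as follows. For a fixed path $W$, the selected branch changes infinitely often as $\eps\downarrow0$. In between there are noise levels at which the solution stays near $0$. Read backwards in time, such a solution looks like a typical solution with parameter $-\theta$. A strongly consistent estimator must therefore recognize the direction of time in a stationary process. For $H=1/2$ this process is reversible. For $H\ne1/2$ we show that $N$ samples at a large spacing $r$ reveal the direction when $N$ is polynomially larger than $r^{6-4H}$, and not when it is polynomially smaller.

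Section 2 states the results and Section 3 proves them. Section 4 lists some values of the critical exponent.

\section{Main results}
The following assumptions are in force throughout.
\begin{itemize}
\item[(B1)] $0<H<\gamma<1$, and both numbers are known.
\item[(B2)] $n=n(\eps)=\lceil\eps^{-p}\rceil$ for some $p>0$.
\end{itemize}
By Lemma \ref{occ} below, almost surely \eqref{sde} has a unique solution for all $(\theta,\eps)$ simultaneously. An estimator is a family, indexed by $\eps$, of Borel functions of $(X_{k/n})_{k=1}^n$. It is \emph{strongly consistent at} $\theta$ if its value at $X^{\theta,\eps}$ tends to $\theta$ as $\eps\downarrow0$, almost surely. The LSE of \cite{NNS}, minimized over $\R$, is
\[
\theta^{\rm LS}_{n,\eps}=\frac{\sum_{k=0}^{n-1}b(X_{k/n})(X_{(k+1)/n}-X_{k/n})}{n^{-1}\sum_{k=0}^{n-1}b(X_{k/n})^2}\qquad(0/0:=0).
\]
Put
\[
\beta=1-H(1-\gamma),\qquad \nu_c=\frac{6-4H}{7-4H},\qquad p_c=\nu_c\,\frac{1-\gamma}{\beta}.
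\]

\begin{thm}\label{T1}
Let $\theta>0$.
\begin{itemize}
\item[(1)] If $p\le1/(1-H)$, then $\theta^{\rm LS}_{n,\eps}\to\theta$ in probability.
\item[(2)] Almost surely there are arbitrarily small $\eps$ for which $\sup_{t\le1}|X^{\theta,\eps}_t|\le2\eps\sup_{t\le1}|W_t|$ and $\theta^{\rm LS}_{n,\eps}\le0$ for every $n$.
\end{itemize}
\end{thm}

The next theorem is a lower bound for all estimators.

\begin{thm}\label{T2}
Let $\theta>0$, and suppose that one of the following holds:
\begin{itemize}
\item[(1)] $H=1/2$, in which case estimators may use the whole path $(X_t)_{0\le t\le1}$;
\item[(2)] $H\ne1/2$ and $p<p_c$.
\end{itemize}
Then there is a deterministic sequence $\eps_j\downarrow0$ with the following property. Every estimator $S_\eps$ such that $S_{\eps_j}(X^{-\theta,\eps_j})\to-\theta$ in probability satisfies
\[
\liminf_{j\to\infty}\big|S_{\eps_j}(X^{\theta,\eps_j})+\theta\big|=0\quad\text{a.s.}
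\]
In particular, no estimator is strongly consistent at both $\theta$ and $-\theta$.
\end{thm}

The obstruction concerns only almost sure convergence and only the sign of $\theta$, and the exponent $p_c$ is sharp.

\begin{thm}\label{T3}
\begin{itemize}
\item[(1)] For every $H$ and $p>0$ there is an estimator $\tilde\theta_\eps$ such that, at every $\theta\in\R$, $\tilde\theta_\eps\to\theta$ in probability and $|\tilde\theta_\eps|\to|\theta|$ almost surely.
\item[(2)] If $H\ne1/2$ and $p>p_c$, there is an estimator $\hat\theta_\eps$ that is strongly consistent at every $\theta\in\R$.
\end{itemize}
\end{thm}

\begin{remark}
The identifiability condition of \cite{NNS} refers to the solution of the noiseless equation, which is not unique here when $\theta>0$. The condition holds along the two solutions selected by the noise and fails along the zero solution. Theorem \ref{T1} shows that it is not enough to impose it along the selected solutions.
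\end{remark}

\begin{remark}
If the parameter acts only away from the origin, strong consistency is impossible for every $H$. Take the drift $b+\vartheta\chi$, where $\chi$ is Lipschitz and vanishes near $0$. At the small noise levels given by Theorem \ref{T1}(2) with $\theta=1$, the whole path is the same for all $\vartheta$. So no estimator is strongly consistent at two values of $\vartheta$.
\end{remark}

\begin{remark}
The sequence in Theorem \ref{T2} does not depend on the estimator, but it is not explicit. Nothing is claimed for a prescribed sequence such as $\eps_j=1/j$. We also leave open the case $p=p_c$.
\end{remark}

\section{Proof}
\subsection{Auxiliary results}
We extend $W$ to a two-sided fractional Brownian motion and write $\|\cdot\|$ for the supremum norm on $[0,1]$. The difference quotient $q(x,y)=(b(x)-b(y))/(x-y)$, with $q(x,x)=b'(x)$, satisfies
\begin{equation}\label{q}
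\gamma\max(|x|,|y|)^{\gamma-1}\le q(x,y)\le2|x|^{\gamma-1}.
\end{equation}
Dividing \eqref{sde} by $\eps$ gives
\begin{equation}\label{Y}
dY_t=\lambda b(Y_t)\,dt+dW_t,\qquad\lambda=\theta\eps^{\gamma-1}.
\end{equation}

\begin{lem}\label{occ}
Let $0<\kappa<1-H$. Almost surely, for every $A<\infty$, the integral $\int_{-A}^A|W_s+\phi_s|^{-\kappa}ds$ is bounded uniformly over all $A$-Lipschitz functions $\phi$. Almost surely, for all $\lambda\in\R$, equation \eqref{Y} has exactly one solution through each point $(t_0,y_0)$.
\end{lem}
\begin{proof}
Fix $\kappa'\in(\kappa,1-H)$. Almost surely the local time of $W$ satisfies $\sup_x\mathsf L(x,I)\le C|I|^{\kappa'}$ for all intervals $I\subset[-A,A]$, with a random constant $C$ (Xiao \cite{X}). Cut $[-A,A]$ into $O(1/\delta)$ intervals of length at most $\delta$. On each of them, the condition $|W+\phi|\le\delta$ confines $W$ to an interval of length $2(A+1)\delta$. Hence the set $\{|W+\phi|\le\delta\}$ has measure $O(\delta^{\kappa'})$, uniformly in $\phi$. Summing over dyadic $\delta$ proves the first claim.

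Global solutions exist since $b$ is continuous and sublinear. Any solution $Y$ differs from $W$ by a locally Lipschitz function. As $1-\gamma<1-H$, the function $|Y|^{\gamma-1}$ is locally integrable. Uniqueness follows from \eqref{q} and Gronwall's inequality.
\end{proof}

Let $Y^\lambda$ be the solution through $(0,0)$, so that $X^{\theta,\eps}=\eps Y^\lambda$. Let $V^\lambda$ be the solution through $(1,0)$. We use two symmetries, the first of which is the scaling of \cite{DF,PP}. If $Y$ solves \eqref{Y} with $(\lambda,W)$, then
\begin{itemize}
\item $c^HY_{\cdot/c}$ solves it with $(\lambda c^{-\beta},W^{(c)})$, where $W^{(c)}=c^HW_{\cdot/c}$;
\item $Y_{t_0-\cdot}$ solves it with $(-\lambda,W_{t_0-\cdot}-W_{t_0})$.
\end{itemize}
Both new noises are fractional Brownian motions. The choice $c=|\lambda|^{1/\beta}$ reduces $\lambda$ to $\pm1$.

For $\lambda\le0$ the distance between two solutions is nonincreasing. If both are bounded by $R$ on $[s,t]$, then \eqref{q} gives
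\begin{equation}\label{contr}
|Y_t-Y'_t|\le|Y_s-Y'_s|\exp\big(-|\lambda|\gamma R^{\gamma-1}(t-s)\big).
\end{equation}
For $\lambda,\lambda'\le0$ we also have
\begin{equation}\label{lip}
\|Y^\lambda\|\le2\|W\|,\qquad\|Y^\lambda-Y^{\lambda'}\|\le|\lambda-\lambda'|\,(2\|W\|)^\gamma .
\end{equation}
The first bound follows by looking at the last zero before a given time. The second follows from $\frac d{dt}|Y^\lambda-Y^{\lambda'}|\le|\lambda-\lambda'||b(Y^\lambda)|$. By time reversal, \eqref{lip} holds for $V^\lambda,V^{\lambda'}$ when $\lambda,\lambda'\ge0$.

\begin{lem}\label{stat}
Let $w$ be continuous, with $\osc_{[t,t+1]}w\le K\log(3+|t|)$ for all $t\in\R$ and some $K\ge1$. Let $Z^s$ solve $dZ=-b(Z)dt+dw$ on $[s,\infty)$ with $Z^s_s=0$. Then
\[
|Z^s_t|\le C\big(K\log(3+|t|)\big)^{2/\gamma}\qquad(s\le t).
\]
As $s\to-\infty$, $Z^s$ converges locally uniformly to a solution $\bar Z=Z^{-\infty}$. The same holds with $-\lambda b$ in place of $-b$, with $C$ locally uniform in $\lambda>0$.
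\end{lem}
\begin{proof}
Suppose that $w$ oscillates by at most $M\ge1$ on subintervals of $[s,t]$ of length at most one. If $Z^s_v>M^{1/\gamma}$ for some $v\le t$, let $v'$ be the last earlier time at that level. Then
\[
Z^s_v\le M^{1/\gamma}-(v-v')M+(v-v'+1)M.
\]
By symmetry, $|Z^s|\le2M^{1/\gamma}$ on $[s,t]$. So solutions started in $[t-2^{j+1},t]$ are bounded up to time $t$ by $R_j=C(K(j+1)\log(3+|t|))^{1/\gamma}$. For $2^j\le t-s\le2^{j+1}$, \eqref{contr} gives
\[
|Z^s_t-Z_t^{t-2^j}|\le R_j\exp(-\gamma2^jR_j^{\gamma-1})\le\gamma^{-1}2^{-j}R_j^2 .
\]
Summing over $j$ gives the bound and pointwise convergence. The convergence is locally uniform because distances do not increase. For general $\lambda$, use the level $(M/\lambda)^{1/\gamma}$.
\end{proof}

From now on $Z^s$ is driven by $W$. Then $K$ has Gaussian tails, and $\bar Z$ is stationary and symmetric in law.

Let $T$ be a large parameter. A quantity is \emph{negligible} if it is $O(T^{-j})$ for every $j$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Put $L=\exp\sqrt{\log T}$. This is $T^{o(1)}$ and exceeds every power of $\log T$. Since $K\le\log T$ w.o.p., Lemma \ref{stat} and \eqref{contr} show that
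\begin{equation}\label{forget}
\sup\big\{|Z^s_t-Z^{s'}_t|:\ 0\le t\le2T,\ -\infty\le s,s'\le t-L/2\big\}\quad\text{is negligible w.o.p.}
\end{equation}

For $\lambda>0$, let $\bar V^\lambda[w]$ be the limit, as $s\to+\infty$, of the solutions of $dV=\lambda b(V)dt+dw$ on $(-\infty,s]$ with $V_s=0$. It exists by Lemma \ref{stat} and time reversal. Its value at time $t$ depends only on the increments of $w$ after $t$, and $\bar V^1[W]$ has the law of $\bar Z_{-\cdot}$. If $\bar V_0^\lambda[W]=0$, then $Y^\lambda=\bar V^\lambda[W]$.

\begin{lem}\label{trans}
Let $e$ be a function of Cameron--Martin norm one with $e(0)=0$ and $0\le\dot e\in C_c^\infty(0,\infty)$. Write $W=W^\perp+\eta e$, where $\eta$ is standard normal and independent of $W^\perp$. The following hold almost surely.
\begin{itemize}
\item[(1)] The map $(\lambda,x)\mapsto\bar V^\lambda_0[W^\perp+xe]$ is locally Lipschitz. The map $x\mapsto\bar V^\lambda[W^\perp+xe]$ is $\|e\|_\infty$-Lipschitz for the uniform distance.
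\item[(2)] For every $\lambda>0$ there is exactly one number $\psi(\lambda)$ with $\bar V_0^\lambda[W^\perp+\psi(\lambda)e]=0$. The function $\psi$ depends only on $W^\perp$ and is locally Lipschitz.
\end{itemize}
In particular, $P(\bar Z_0=0)=P(\eta=\psi(1))=0$.
\end{lem}
\begin{proof}
Let $V$ and $V'$ correspond to $(\lambda,x)$ and $(\lambda',x')$. Solving the linear equation for their difference gives
\[
V'_t-V_t=-\int_t^\infty\exp\Big(-\lambda'\int_t^sq(V_v,V'_v)\,dv\Big)\big[(\lambda'-\lambda)b(V_s)+(x'-x)\dot e_s\big]ds .
\]
By \eqref{q} and Lemma \ref{stat}, the exponential decays faster than any power of $s$, locally uniformly in the parameters. So there is no boundary term at infinity, and (1) follows.

Now take $t=0$. By \eqref{q} and Lemma \ref{occ}, the exponential is bounded away from zero on the support of $\dot e$, again locally uniformly. Hence $V_0$ is decreasing in $x$, with slope locally bounded away from zero. Choose $t_0$ beyond the support of $\dot e$. Then $V_{t_0}$ does not depend on $x$, and the equation gives $V_0=-xe(t_0)+O(|x|^\gamma)$ as $|x|\to\infty$. So $V_0$ vanishes for exactly one $x$. The slope bound and (1) show that this zero is locally Lipschitz in $\lambda$.
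\end{proof}

The next lemma is a finite range decomposition in the manner of Hainzl and Seiringer \cite{HS}. Let $\mathcal S$ be the Sobolev space of functions on $[-L,0]$ that have two derivatives in $L^2$ and vanish at $0$.

\begin{lem}\label{dec}
For $r\ge1$ one can realize $W$ as $W_t=U_t+\int_0^ta(s)ds$, where $U$ and $a$ are independent centred Gaussian processes with the following properties.
\begin{itemize}
\item[(1)] $U$ has stationary increments, which are independent over intervals at distance at least $r/2$.
\item[(2)] $a(t)=r^{H-1}\alpha(t/r)$, where $\alpha$ is smooth and stationary. The covariance $\rho$ of $\alpha$ does not depend on $r$, and $\rho(t)=H(2H-1)|t|^{2H-2}$ for $|t|\ge1/2$.
\item[(3)] The Cameron--Martin space $\mathcal H$ of $U|_{[-L,0]}$ contains $\mathcal S$, and $\|\phi\|_{\mathcal H}\le C\|\phi\|_{\mathcal S}$ with $C$ independent of $r,L\ge1$.
\end{itemize}
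\end{lem}
\begin{proof}
Let $\chi$ be the derivative of a smooth nonnegative bump supported in $(-1/4,1/4)$. After normalizing $\chi$, the spectral density of $\dot W$ is
\[
c_H|\omega|^{1-2H}=\int_0^\infty|\hat\chi(y\omega)|^2y^{2H-2}dy.
\]
Give $\dot U$ the part $s_r(\omega)$ coming from $y<r$, and give $a$ the rest. The covariance of $\dot U$ is then supported in $[-r/2,r/2]$, and the spectral density of $a$ decreases rapidly. Together with scaling, this proves (1) and (2).

Since $\hat\chi'(0)\ne0$, we have $s_r\ge s_1\ge c\min(\omega^2,|\omega|^{1-2H})$. Extend $\phi\in\mathcal S$ to $\R$ with comparable Sobolev norm. By the Cauchy--Schwarz inequality,
\[
\|\phi\|_{\mathcal H}^2\le C\int\frac{\omega^2|\hat\phi(\omega)|^2}{s_r(\omega)}\,d\omega\le C\|\phi\|^2_{\mathcal S}.\qedhere
\]
\end{proof}

Propositions \ref{P1} and \ref{P3} below concern the sampling regime
\begin{equation}\label{regime}
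N\asymp T^\nu,\qquad r\asymp T^{1-\nu},\qquad Nr\le T,\qquad0<\nu<1 .
\end{equation}
All estimates are uniform once $\nu$ and the implied constants are fixed. The quantity $Nr^{4H-6}$ is of the order of a positive power of $T$ if $\nu>\nu_c$, and of a negative power if $\nu<\nu_c$.

By Lemma \ref{dec}, the noise in the window before time $kr$ is
\[
W_{kr+t}-W_{kr}=U^k(t)+\phi_k(t),\qquad\phi_k(t)=\int_0^ta(kr+v)\,dv\qquad(-L\le t\le0).
\]
For large $T$ the $U^k$ are i.i.d.\ and independent of $a$. We set
\[
\zeta_k=Z^{kr-L}_{kr}=\Gamma(U^k+\phi_k),
\]
where $\Gamma$ is the solution map of the window. It is odd and does not depend on $k$.

\subsection{Proof of the failure of least squares}
\begin{proof}[Proof of Theorem \ref{T1}]
(1) The law of $X^{\theta,\eps}$ on $C[0,1]$ converges to a mixture of the paths $\pm x$, where $x_t=((1-\gamma)\theta t)^{1/(1-\gamma)}$. This is \cite[Theorem 2.1 and Remark 2.2]{GM}; their condition $\gamma>1-1/(2H)$ follows from (B1). The numerator of the LSE differs from $\int_0^{X_1}b(y)dy$ by at most
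\[
2\sum_k|X_{(k+1)/n}-X_{k/n}|^{1+\gamma}=O_P\big(n^{-\gamma}(1+\eps n^{1-H})^{1+\gamma}\big)=o_P(1).
\]
Since $\int_0^{x_1}b(y)dy=\theta\int_0^1b(x_t)^2dt>0$, the claim follows.

(2) We have $E[W_sW^{(c)}_t]=O(c^{-H}+c^{H-1})$ as $c\to\infty$, so the map $W\mapsto W^{(2)}$ is mixing. The variable $\bar V^1_0[W]$ is symmetric and nonzero. By the ergodic theorem there is $\delta>0$ such that, almost surely, along $c=2^j$ the sequence
\[
c^H\bar V_0^{c^\beta}[W]=\bar V_0^1[W^{(c)}]
\]
is infinitely often above $\delta$ and infinitely often below $-\delta$. By continuity,
\begin{equation}\label{zeros}
\lambda\mapsto\bar V^\lambda_0[W]\ \text{ has arbitrarily large zeros, almost surely.}
\end{equation}
Apply \eqref{forget} to the time reversal of $W^{(c)}$, with $T=c$ and $t=0$. The Borel--Cantelli lemma gives $c^H(V_0^{c^\beta}-\bar V_0^{c^\beta}[W])\to0$ almost surely along $c=2^j$. Hence the continuous function $\lambda\mapsto V_0^\lambda$ also has arbitrarily large zeros.

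At such a zero, $Y^\lambda=V^\lambda$. So $X_1=0$, and $\|X\|\le2\eps\|W\|$ by \eqref{lip}. Since $b$ is increasing, $b(x)(y-x)\le\int_x^yb$. The numerator of the LSE is therefore at most $\int_0^{X_1}b=0$, for every $n$.
\end{proof}

\subsection{Proof of the lower bound}
We first show that sparse samples do not reveal the direction of time.

\begin{prop}\label{P1}
Assume \eqref{regime} with $\nu<\nu_c$. Then
\[
\TV\big((Z^0_{kr})_{k=1}^N,\ (\bar Z_{(N+1-k)r})_{k=1}^N\big)\to0\qquad(T\to\infty).
\]
\end{prop}
\begin{proof}
\emph{Step 1.} For $s\in\{0,-\infty\}$ we show that $\TV((Z^s_{kr})_k,(\zeta_k)_k)\to0$. We use a coupling by change of measure, as in Hairer \cite{H}.

Put $z^0=Z^s$ and $z^k=Z^{kr-L}$ for $1\le k\le N$. Let $\chi_k$ be translates of one smooth function, with $\chi_k$ rising from $0$ to $1$ inside $(kr-1,kr)$. Define $\hat Z=z^0$ up to time $r-1$. Put $\hat Z=(1-\chi_k)z^{k-1}+\chi_kz^k$ on $[kr-1,kr]$, and $\hat Z=z^k$ from then until the next such interval. Then $\hat Z_{kr}=\zeta_k$. Moreover, $\hat Z$ is the solution with starting time $s$ driven by $W+\int_0^\cdot\xi$, where
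\[
\xi=\dot\chi_k(z^k-z^{k-1})+b(\hat Z)-(1-\chi_k)b(z^{k-1})-\chi_kb(z^k)\quad\text{on }[kr-1,kr],
\]
and $\xi=0$ elsewhere. The process $\xi$ is continuous and adapted. By \eqref{forget}, $\sup|\xi|$ is negligible w.o.p.

Since $\gamma H>H^2>H-1/2$, we can choose $H'<H$ with $\gamma H'>(H-1/2)_+$. W.o.p.\ the $\gamma H'$-H\"older norm of $\xi$ is at most a power of $\log T$. By interpolation, its H\"older norm of some order greater than $(H-1/2)_+$ is negligible w.o.p.

Use the Mandelbrot--Van Ness representation of $W$. Adding $\int_0^\cdot\xi$ to $W$ amounts to adding an adapted drift $v$ to the underlying Wiener process on $[0,T]$. Up to a constant, $v$ is the fractional integral of $\xi$ of order $1/2-H$, which is a fractional derivative if $H>1/2$. Hence $\int_0^Tv^2\to0$ in probability. Stop $v$ when its squared $L^2$ norm reaches $\delta$. Girsanov's theorem and Pinsker's inequality then bound the total variation distance by $P(\int_0^Tv^2\ge\delta)+\sqrt\delta$. This proves Step 1.

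\emph{Step 2.} It remains to compare $(\zeta_k)_k$ with $(\zeta_{N+1-k})_k$. The process $a$ is reversible and the $U^k$ are i.i.d. So the two vectors have the laws of $(\Gamma(U^k+\phi_k^\pm))_k$, where
\[
\phi_k^\pm(t)=\int_0^ta(kr\pm v)\,dv .
\]
Let $C^\pm$ be the covariance operator of $(\phi^\pm_k)_k$ in $\mathcal H^N$. Both laws of $(U^k+\phi^\pm_k)_k$ are absolutely continuous with respect to that of $(U^k)_k$. By martingale convergence, their distance is the limit of the distances between finitely many coordinates in an orthonormal basis of $\mathcal H^N$. These coordinates are centred Gaussian, and their covariances are compressions of $I+C^\pm\ge I$. We use the inequality
\[
\TV(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2))\le\tfrac32\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_{\rm HS}
\]
of \cite[Theorem 1.1]{DMR}. It bounds the distance by $\frac32\|C^+-C^-\|_{\rm HS}$.

By Lemma \ref{dec}(3), $\|C^+-C^-\|_{\rm HS}^2\le C\sum_{k,l}\|\Delta_{kl}\|^2_{\mathcal S\otimes\mathcal S}$. Here, with $d=(k-l)r$ and $\rho_r$ the covariance of $a$,
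\[
\Delta_{kl}(t,t')=\int_0^t\!\!\int_0^{t'}\big[\rho_r(d+v-v')-\rho_r(d-v+v')\big]dv'dv .
\]
This vanishes for $k=l$, since $\rho_r$ is even. For $k\ne l$, the bracket and its first two derivatives are $O(L|d|^{2H-3})$ by Lemma \ref{dec}(2). Therefore
\[
\|C^+-C^-\|^2_{\rm HS}\le L^CNr^{4H-6}\sum_{j\ge1}j^{4H-6}\to0 .\qedhere
\]
\end{proof}

Proposition \ref{P1} concerns a fixed $\lambda$, whereas the zeros in \eqref{zeros} depend on the whole noise path. The next proposition bridges this gap. It uses the area formula as in proofs of Rice's formula \cite{AW}.

Fix $\theta>0$, so that $|\lambda|=\theta\eps^{\gamma-1}$ determines $\eps$ and $n$. Let $D^\lambda\in C[0,1]$ denote the data. In case (1) of Theorem \ref{T2} it is the path $Y^\lambda$. In case (2) it is the linear interpolation of $(Y^\lambda_{k/n})_{k=0}^n$.

\begin{prop}\label{P2}
Assume (1) or (2) of Theorem \ref{T2}. For every $\delta>0$ there is $C_\delta$ with the following property. For all sufficiently large $\Lambda$ there is a finite set $\mathcal L\subset[\Lambda,\infty)$ such that, for all Borel sets $B_\lambda$,
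\[
P\big(D^\lambda\in B_\lambda\text{ for all }\lambda\in\mathcal L\big)\le3\delta+C_\delta\max_{\lambda\in\mathcal L}P(D^{-\lambda}\in B_\lambda).
\]
\end{prop}
\begin{proof}
Put $c=\Lambda^{1/\beta}$. Apply Lemma \ref{trans} to $W^{(c)}=W^\perp+\eta e$, with a fixed $e$ whose derivative is supported in $(0,1)$. The law of $(\psi,\eta)$ does not depend on $\Lambda$. By \eqref{zeros} we can choose $A_1$, and then $A_2$, independently of $\Lambda$, so that the event
\[
G=\{\eta\in\psi([1,A_1]),\ \psi\text{ is $A_2$-Lipschitz on }[1,A_1]\}
\]
has probability at least $1-\delta$. On $G$, let $u^*$ be the smallest solution of $\psi(u)=\eta$ in $[1,A_1]$.

For $u\in[1,A_1]$, put $V^{*,u}=\bar V^u[W^\perp+\psi(u)e]$. Let $D^{*,u}$ be the data formed from the path $t\mapsto c^{-H}V^{*,u}_{ct}$, with the $n$ belonging to $\lambda=\Lambda u$. It depends only on $W^\perp$. On $G$, uniqueness and scaling give $D^{\Lambda u^*}=D^{*,u^*}$. With $\varphi$ the standard normal density, define
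\[
Q_u(B)=E\big[\varphi(\psi(u))\,1_B(D^{*,u})\big].
\]

\emph{Step 1.} We show that, as $\Lambda\to\infty$, uniformly in $u\in[1,A_1]$ and $B$,
\begin{equation}\label{Q}
Q_u(B)\le C\,P(D^{-\Lambda u}\in B)+o(1).
\end{equation}

In case (2), put $T=(\Lambda u)^{1/\beta}\asymp c$ and $r=T/n$. Then $n\asymp T^\nu$ with $\nu=p\beta/(1-\gamma)<\nu_c$. For large $\Lambda$ we have $c/n\ge1$, so the samples with $k\ge1$ are not affected by the coefficient of $e$. They equal $\bar V^{\Lambda u}_{k/n}[W]$. After multiplication by $T^H$ they have the law of $(\bar Z_{(n+1-k)r})_k$, while the samples of $Y^{-\Lambda u}$ have the law of $(Z^0_{kr})_k$. Both paths vanish at time $0$, and $\varphi\le1$. So Proposition \ref{P1} gives \eqref{Q}.

In case (1), the diffusion $dZ=-ub(Z)dt+dW$ is reversible, with invariant density $\pi_u(x)$ proportional to $\exp(-2u|x|^{1+\gamma}/(1+\gamma))$. Hence $\bar V=\bar V^u[W^{(c)}]$ has the law of this diffusion started from $\pi_u$. Write $E_x$ for its expectation when started from $x$. Let $F\ge0$ be bounded and continuous on $C[0,\infty)$. Then $x\mapsto E_xF$ is continuous, since distances between solutions do not increase. By Lemma \ref{trans}(1),
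\begin{align*}
\pi_u(0)E_0F&=\lim_{y\downarrow0}\frac1{2y}E\big[F(\bar V)1_{\{|\bar V_0|\le y\}}\big]\\
&\ge\lim_{y\downarrow0}E\,\frac1{2y}\int_{|x-\psi(u)|\le y/\|e\|_\infty}F(\bar V^u[W^\perp+xe])\varphi(x)dx
=\frac{E[F(V^{*,u})\varphi(\psi(u))]}{\|e\|_\infty}.
\end{align*}
This inequality between measures extends to Borel sets. After scaling it gives \eqref{Q}, with no error term.

\emph{Step 2.} Let $I\subset[1,A_1]$ and $B$ be Borel sets. The set $I'=\{u\in I:D^{*,u}\in B\}$ depends only on $W^\perp$. The area formula gives
\[
P(\eta\in\psi(I')\mid W^\perp)\le\int_{I'}\varphi(\psi(u))|\psi'(u)|\,du.
\]
Therefore
\begin{equation}\label{area}
P(G,\ u^*\in I,\ D^{\Lambda u^*}\in B)\le A_2\int_IQ_u(B)\,du .
\end{equation}

\emph{Step 3.} Put $w=W|_{[0,1]}$. We claim that the law of $(u^*,w)$ on $G$ has a density $\mu(u,w)$ with respect to the product of Lebesgue measure and the law of $w$. Apply Lemma \ref{trans} to $W$ itself, now with a shift whose derivative is supported in $(1,2)$. Call the resulting objects $\tilde\eta$ and $\tilde\psi$. Then $\tilde\eta$ is independent of $(w,\tilde\psi)$, and $\tilde\eta=\tilde\psi(\Lambda u^*)$ on $G$.

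If $\mathcal N$ is a null set of the product measure, its section $\mathcal N_w$ is almost surely Lebesgue null. So is $\tilde\psi(\Lambda\mathcal N_w)$, since $\tilde\psi$ is locally Lipschitz. Almost surely this set does not contain $\tilde\eta$, which proves the claim.

The data $D^{\Lambda u}$ are a function of $(u,w)$. Apply \eqref{area} to the sets $B$ of a countable generating algebra, and then use the monotone class theorem. For almost every $u$ we obtain
\begin{equation}\label{ae}
E\big[\mu(u,w)1_B(D^{\Lambda u})\big]\le A_2Q_u(B)\quad\text{for all Borel }B.
\end{equation}

\emph{Step 4.} We have $\int_1^{A_1}\mu(u,w)du=P(G\mid w)$. Apply the law of large numbers in $L^1$ to independent uniform points of $[1,A_1]$. It yields deterministic points $u_1,\dots,u_J$, all satisfying \eqref{ae}, such that
\[
E\Big|\frac{A_1-1}J\sum_{i=1}^J\mu(u_i,w)-P(G\mid w)\Big|\le\delta .
\]
Take $\mathcal L=\{\Lambda u_1,\dots,\Lambda u_J\}$. The event $\mathcal E=\{D^\lambda\in B_\lambda\text{ for all }\lambda\in\mathcal L\}$ depends only on $w$. Hence
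\[
P(\mathcal E)\le\delta+E[1_{\mathcal E}P(G\mid w)]\le2\delta+A_1A_2\max_iQ_{u_i}(B_{\Lambda u_i}),
\]
and \eqref{Q} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $(\delta_i)$ be a sequence that takes each of the values $1,\frac12,\frac13,\dots$ infinitely often. Let $\mathcal L_i$ be given by Proposition \ref{P2} for $\delta_i$ and some $\Lambda\ge i$. The noise levels corresponding to $\bigcup_i\mathcal L_i$ can be arranged in a sequence $\eps_j\downarrow0$.

Given the estimator and $y>0$, let $B_\lambda$ be the set of data on which $|S_\eps+\theta|>y$. By assumption, $P(D^{-\lambda}\in B_\lambda)\to0$ along our sequence. Let $i\to\infty$ with $\delta_i=\delta$ fixed. We find that the event
\[
\{|S_{\eps_j}(X^{\theta,\eps_j})+\theta|>y\text{ for all large }j\}
\]
has probability at most $3\delta$. Now let $\delta$ and $y$ tend to zero.
\end{proof}

\subsection{Proof of the upper bound}
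We need a statistic that detects the direction of time. Put $m=E|\bar Z_0|>0$ and
\[
J_t=\exp\Big(-\int_{-t}^0b'(\bar Z_s)ds\Big),\qquad M_i=\int_0^\infty t^iJ_t\,dt,\qquad I_i(f)=E[f'(\bar Z_0)M_i]\quad(i=0,1).
\]
By Lemma \ref{stat},
\begin{equation}\label{dom}
J_t\le\exp\big(-ct\,(K\log(3+t))^{-2(1-\gamma)/\gamma}\big),
\end{equation}
so $M_0$ and $M_1$ have all moments. Up to sign, $I_0(f)$ and $I_1(f)$ are the responses of $Ef(\bar Z_0)$ to a constant force and to a force that is linear in time. The nonlinearity of $b$ makes these two functionals linearly independent.

\begin{lem}\label{nondeg}
There are odd smooth functions $f,g$, with compactly supported derivatives, such that $I_1(f)I_0(g)\ne I_0(f)I_1(g)$.
\end{lem}
\begin{proof}
Otherwise $I_1=cI_0$ on this class, so that $E[M_1\mid|\bar Z_0|]=cE[M_0\mid|\bar Z_0|]$ for some constant $c>0$. Since $0\le J\le1$, we have $M_1\ge M_0^2/2$. Jensen's inequality then gives $E[M_0\mid|\bar Z_0|]\le2c$. Hence
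\[
P(M_0\ge4c,\ |\bar Z_0|>y)\le\tfrac12P(|\bar Z_0|>y)\qquad(y>0).
\]
Suppose that $|\bar Z_0|>y$ and $\osc_{[-8c,0]}W<y/2$. The drift points towards $0$, so $|\bar Z|>y/2$ on $[-8c,0]$. For large $y$ this implies
\[
M_0\ge8c\exp(-8c(y/2)^{\gamma-1})\ge4c.
\]
Thus $P(|\bar Z_0|>y)\le2P(\osc_{[-8c,0]}W\ge y/2)$ for large $y$. So $\bar Z_0$ has Gaussian tails, and $\|\bar Z_0\|_{L^j}\le C_0\sqrt j$ for all $j\ge1$.

On the other hand, $W_t=\bar Z_t-\bar Z_0+\int_0^tb(\bar Z_s)ds$. By stationarity,
\[
t^H\|W_1\|_{L^j}\le2C_0\sqrt j+t\,(C_0\sqrt j)^\gamma .
\]
Divide by $\sqrt j$ and let $j\to\infty$. Since $\gamma<1$, we find that $t^H$ is bounded in $t$, a contradiction.
\end{proof}

\begin{prop}\label{P3}
Assume \eqref{regime}. The following hold uniformly in $s\le0$.
\begin{itemize}
\item[(1)] For each $\delta>0$, w.o.p.\ $\big|N^{-1}\sum_{k=1}^N|Z^s_{kr}|-m\big|\le\delta$.
\item[(2)] Let $H\ne1/2$. There are a bounded Lipschitz function $\Psi$ with $\Psi(x,y)=-\Psi(y,x)$ and a constant $\delta_0>0$, both depending only on $H$ and $\gamma$, such that if $\nu>\nu_c$, then w.o.p.
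\[
\sup_{|\tau-1|\le\delta_0}\frac1N\sum_{k=1}^N\Psi(\tau Z^s_{kr},\tau Z^s_{(k+1)r})\le-\delta_0r^{2H-3}.
\]
\end{itemize}
\end{prop}
\begin{proof}
We write $\tilde O$ for bounds that hold up to a factor $T^{o(1)}$. By \eqref{forget} we may replace $Z^s_{kr}$ by $\zeta_k$. W.o.p.\ all $|\zeta_k|$ with $k\le N+1$ are at most $L$, and $\alpha,\dot\alpha,\ddot\alpha$ are bounded by $\log T$ on $[0,N+1]$.

Given $a$, the $\zeta_k$ are independent. For bounded $f$ we have $E[f(\zeta_k)\mid a]=\mathcal F_f(\phi_k)$, where
\[
\mathcal F_f(\phi)=Ef(\Gamma(U^0+\phi)).
\]
By the Cameron--Martin formula, $\mathcal F_f$ is smooth on $\mathcal H$, and its $j$th derivative has norm at most $\sqrt{j!}\,\|f\|_\infty$. By Lemma \ref{dec}, $\|\phi_k\|_{\mathcal H}=\tilde O(r^{H-1})$, both w.o.p.\ and in mean.

For (1), take $f=\min(|\cdot|,L)$. Then w.o.p.\ $\mathcal F_f(\phi_k)=Ef(\zeta_0)+\tilde O(r^{H-1})=m+o(1)$ for all $k\le N$. Hoeffding's inequality, applied given $a$, proves the claim.

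For (2), take $f,g$ from Lemma \ref{nondeg} and set $\Psi(x,y)=f(x)g(y)-g(x)f(y)$. We first treat $\tau=1$.

\emph{Step 1: the coefficients.} Put $e_1(t)=t$, $e_2(t)=t^2/2$ and $c_i(f)=D\mathcal F_f(0)[e_i]$. The bound on the second derivative gives $c_i(f)=E\,D\mathcal F_f(\phi_0)[e_i]+o(1)$. Since $U^0+\phi_0=W$ on $[-L,0]$,
\[
E\,D\mathcal F_f(\phi_0)[e_i]=\frac d{dx}\Big|_{x=0}Ef(\Gamma(W+xe_i))=E\Big[f'(Z_0^{-L})\int_0^L\dot e_i(-t)J^L_t\,dt\Big].
\]
Here $J^L$ is defined like $J$, with $Z^{-L}$ in place of $\bar Z$. To obtain the last equality, solve the linear equation for the difference of two solutions. Then use dominated convergence, which is justified by \eqref{q} and Lemma \ref{occ}.

By Lemma \ref{occ} with $\kappa>1-\gamma$, the functions $b'(Z^{-L})$ are almost surely uniformly integrable on each $[-t,0]$. So $J_t^L\to J_t$. The bound \eqref{dom} also holds for $J^L$. Therefore
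\[
c_1(f)\to I_0(f),\qquad c_2(f)\to-I_1(f),
\]
and likewise for $g$.

\emph{Step 2: the conditional mean.} Put $a_k=a(kr)=r^{H-1}\alpha_k$ and $\dot a_k=\dot a(kr)=r^{H-2}\dot\alpha_k$. W.o.p.\ we have $\phi_k=a_ke_1+\dot a_ke_2+\tilde O(r^{H-3})$ in $\mathcal H$. Let $P_f$ be the Taylor polynomial at $0$ of $x\mapsto\mathcal F_f(xe_1)$, of degree $\lceil3/(1-H)\rceil$. It has no constant term, because $f\circ\Gamma$ is odd. Its linear coefficient is $c_1(f)$, and all its coefficients are $\tilde O(1)$. Taylor's formula gives
\[
\mathcal F_f(\phi_k)=P_f(a_k)+c_2(f)\dot a_k+\tilde O(r^{2H-3}).
\]
Multiplying out, we obtain w.o.p., for all $k\le N$,
\begin{align}
E[\Psi(\zeta_k,\zeta_{k+1})\mid a]={}&P_f(a_k)P_g(a_{k+1})-P_g(a_k)P_f(a_{k+1})\nonumber\\
&+r^{2H-3}\big(c_1(f)c_2(g)-c_1(g)c_2(f)\big)(\alpha_k\dot\alpha_{k+1}-\dot\alpha_k\alpha_{k+1})+\tilde O(r^{3H-4}).\label{exp}
\end{align}

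\emph{Step 3: averaging.} A polynomial of fixed degree in Gaussian variables is w.o.p.\ at most $L$ times its $L^2$ norm. This follows from hypercontractivity \cite[Theorem 6.7]{J}.

The first line of \eqref{exp} is a combination, with bounded coefficients, of finitely many fixed antisymmetric polynomials $\Pi(\alpha_k,\alpha_{k+1})$. The moment $E[\Pi(\alpha_0,\alpha_1)\Pi(\alpha_j,\alpha_{j+1})]$ is a fixed polynomial in the four covariances between the two pairs. Exchanging $\alpha_0$ and $\alpha_1$ reverses its sign, but changes these covariances by only $O(j^{2H-3})$. So the moment is $O(j^{2H-3})$, which is summable. The average over $k$ of the first line is therefore $\tilde O(N^{-1/2})$ w.o.p.

The variables $\alpha_k\dot\alpha_{k+1}-\dot\alpha_k\alpha_{k+1}$ have mean $2\rho'(1)$, and their covariance at lag $j$ is $O(j^{4H-4})$. Their average is thus $2\rho'(1)+o(1)$ w.o.p.

Finally, apply Hoeffding's inequality given $a$, separately to even and odd $k$. It shows that the average of $\Psi(\zeta_k,\zeta_{k+1})$ is within $\tilde O(N^{-1/2})$ of its conditional mean w.o.p. Since $\nu>\nu_c$, all these errors are $o(r^{2H-3})$. Hence w.o.p.
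\[
\frac1N\sum_{k=1}^N\Psi(\zeta_k,\zeta_{k+1})=r^{2H-3}\Big[2\rho'(1)\big(I_1(f)I_0(g)-I_0(f)I_1(g)\big)+o(1)\Big].
\]
Here $\rho'(1)=H(2H-1)(2H-2)\ne0$. After exchanging $f$ and $g$ if necessary, the constant is negative.

The same estimates hold for $f(\tau\cdot)$ and $g(\tau\cdot)$, uniformly in $\tau\in[1/2,2]$, and the constant is continuous in $\tau$. A union bound over a grid of mesh $T^{-4}$ in $\tau$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{The estimators.} Choose $\nu\in(0,1)$ with $\nu<p\beta/(1-\gamma)$. For part (2), also take $\nu>\nu_c$. Put
\[
N=\lceil\eps^{-\nu(1-\gamma)/\beta}\rceil,\qquad h=\frac1n\Big\lfloor\frac n{4N+4}\Big\rfloor,\qquad t^*=\frac{\lceil n/2\rceil}n .
\]
Then $(N+1)h\le1/4$ and $Nh\to1/4$. Say that the path \emph{escapes} if $|X_{t^*}|>\sqrt\eps$. In that case set
\[
\tilde\theta_\eps=\hat\theta_\eps=\frac{|X_1|^{1-\gamma}-|X_{t^*}|^{1-\gamma}}{(1-\gamma)(1-t^*)} .
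\]
Otherwise set $\hat\ell=(mN)^{-1}\sum_{k=1}^N|X_{kh}|$ and
\[
\tilde\theta_\eps=-(\eps\hat\ell^{-\beta})^{1/H},\qquad\hat\theta_\eps=|\tilde\theta_\eps|\,\sgn\sum_{k=1}^N\Psi\big(X_{kh}/\hat\ell,\,X_{(k+1)h}/\hat\ell\big).
\]
Undefined expressions are set to $0$. Below, $\eps$ is so small that $4\eps\|W\|\le\sqrt\eps$.

\emph{Escaping paths.} By \eqref{lip}, escape forces $\theta>0$. By symmetry, suppose that $X_{t^*}>\sqrt\eps$. The function $R_t=X_t-\eps(W_t-W_{t^*})$ increases on $[t^*,1]$ and satisfies $\dot R=\theta R^\gamma(1+O(\sqrt\eps\|W\|))$. Integrating shows that both estimators are $\theta+o(1)$.

\emph{The case $\theta=0$.} There is no escape, and $\hat\ell/\eps\to4m^{-1}\int_0^{1/4}|W_t|dt>0$. Since $\beta<1$, both estimators tend to $0$.

\emph{Paths that do not escape, $\theta\ne0$.} Put
\[
T=|\lambda|^{1/\beta},\qquad r=Th,\qquad\ell=\eps T^{-H}=(\eps|\theta|^{-H})^{1/\beta}.
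\]
Then \eqref{regime} holds. For $1\le k\le N+1$, define $z_k=T^HY^\lambda_{kh}$ if $\theta<0$, and $z_k=T^HV^\lambda_{kh}$ if $\theta>0$.

If $\theta<0$, then $X_{kh}/\ell=z_k$. If $\theta>0$, then $X$ and $\eps V^\lambda$ differ by at most $2\sqrt\eps$ at time $t^*$, and hence on $[0,t^*]$. So both are bounded there by $3\sqrt\eps$. Applying \eqref{contr} backwards in time gives
\begin{equation}\label{trap}
\sup_{t\le1/4}|X_t-\eps V^\lambda_t|\le2\sqrt\eps\exp\big(-\theta\gamma(3\sqrt\eps)^{\gamma-1}/4\big).
\end{equation}
In both cases $X_{kh}/\ell-z_k$ is negligible.

For $\theta<0$, the vector $(z_k)$ has the law of $(Z^0_{kr})$. For $\theta>0$, the reversed vector $(z_{N+2-k})$ has the law of $(Z^s_{kr})$ with $s=(N+2)r-T\le0$. By Proposition \ref{P3} and the antisymmetry of $\Psi$, w.o.p.
\begin{equation}\label{two}
\Big|\frac1N\sum_{k=1}^N|z_k|-m\Big|\le\delta,\qquad\inf_{|\tau-1|\le\delta_0}\frac{\sgn\theta}N\sum_{k=1}^N\Psi(\tau z_k,\tau z_{k+1})\ge\delta_0r^{2H-3}.
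\end{equation}
The second inequality is claimed only in the setting of part (2).

We now make \eqref{two} simultaneous in $\eps$. While $T\in[2^i,2^{i+1}]$, the number of values taken by $(N,h)$ is polynomial in $2^i$. Apply \eqref{two} to each of these pairs and to each $\lambda$ in a grid of mesh $2^{-6i}$. By the Borel--Cantelli lemma, almost surely all these inequalities hold for large $i$. By \eqref{lip}, moving $\lambda$ to the nearest grid point changes each $z_k$ by $O(T^{-5})=o(r^{2H-3})$. So almost surely \eqref{two} holds for all small $\eps$, with right-hand sides $2\delta$ and $\delta_0r^{2H-3}/2$.

Since $\delta$ is arbitrary, $\hat\ell/\ell\to1$ along the noise levels at which the path does not escape. Hence $|\tilde\theta_\eps|\to|\theta|$ along them. Taking $\tau=\ell/\hat\ell$ in \eqref{two} shows that $\hat\theta_\eps$ eventually has the sign of $\theta$. This proves (2) and the almost sure statement in (1).

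\emph{Consistency in probability.} For $\theta\le0$ we have shown that $\tilde\theta_\eps\to\theta$ almost surely. For $\theta>0$ it remains to show that the path escapes with probability tending to one. If it does not escape, then \eqref{trap} at $t=0$ shows that $T^HV^\lambda_0$ is negligible. But $T^HV_0^\lambda$ has the law of $Z_0^{-T}$, which converges almost surely to $\bar Z_0\ne0$. So the probability of this event tends to zero.
\end{proof}

\section{Numerical values}
Table \ref{tab} evaluates the formula for $p_c$ at the two Hurst indices simulated in \cite{NNS}. The entries are exact, and no simulation is involved. For example, when $H=1/4$ and $\gamma=1/2$, a strongly consistent estimator exists with $\lceil\eps^{-0.48}\rceil$ observations but not with $\lceil\eps^{-0.47}\rceil$. For fixed $\gamma>1/2$, the exponent $p_c$ stays bounded as $H\to1/2$, although at $H=1/2$ even a continuous record is insufficient. This discontinuity comes from the factor $2H-1$ in $\rho'(1)$.

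\begin{table}[h]
\centering
\caption{The critical exponent $p_c$.}\label{tab}
\begin{tabular}{lccc}
\hline
 & $\gamma=0.5$ & $\gamma=0.8$ & $\gamma=0.9$\\
\hline
$H=0.25$ & $10/21$ & $10/57$ & $10/117$\\
$H=0.75$ & excluded by (B1) & $3/17$ & $3/37$\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{Az} M. Aznagulov. The spectral cost of detecting nonequilibrium at finite temporal resolution. arXiv:2609.37205.
\bibitem{BB} R. Bafico and P. Baldi. Small random perturbations of Peano phenomena. \emph{Stochastics} 6 (1982), 279--292.
\bibitem{BaBu} R. F. Bass and K. Burdzy. Stochastic bifurcation models. \emph{Ann. Probab.} 27 (1999), 50--108.
\bibitem{DF} F. Delarue and F. Flandoli. The transition point in the zero noise limit for a 1D Peano example. \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 4071--4083.
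\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
\bibitem{GM} P. Gassiat and \L. M\k{a}dry. Zero noise limit for singular ODE regularized by fractional noise. arXiv:2401.09970.
\bibitem{GY} A. Gloter and N. Yoshida. Drift estimation for rough processes under small noise asymptotic: trajectory fitting method, arXiv:2503.03347; QMLE approach, arXiv:2510.09028.
\bibitem{HS} C. Hainzl and R. Seiringer. General decomposition of radial functions on $\R^n$ and applications to $N$-body quantum systems. \emph{Lett. Math. Phys.} 61 (2002), 75--84.
\bibitem{H} M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. \emph{Ann. Probab.} 33 (2005), 703--758.
\bibitem{J} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LZ} C. Li and L. Zhang. Selection in the zero-noise limit for high-dimensional diffusions with measurable drift. arXiv:1202.4131.
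\bibitem{MS} B. Meerson and P. V. Sasorov. Fractional Brownian motion in confining potentials: non-equilibrium distribution tails and optimal fluctuations. arXiv:2407.08461.
\bibitem{N} S. Nakajima. The maximum likelihood type estimator of SDEs with fractional Brownian motion under small noise asymptotics in the rough case. arXiv:2406.07804.
\bibitem{NNS} S. Nakajima, S. Nakamura and Y. Shimizu. Least squares estimators for discretely observed stochastic processes driven by small fractional noise. arXiv:2201.08462.
\bibitem{NS} S. Nakajima and Y. Shimizu. Parameter estimation of stochastic differential equation driven by small fractional noise. arXiv:2201.00372.
\bibitem{PP} A. Pilipenko and F. N. Proske. On perturbations of an ODE with non-Lipschitz coefficients by a small self-similar noise. \emph{Statist. Probab. Lett.} 132 (2018), 62--73.
\bibitem{X} Y. Xiao. H\"older conditions for the local times and the Hausdorff measure of the level sets of Gaussian random fields. \emph{Probab. Theory Related Fields} 109 (1997), 129--157.
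\end{thebibliography}
\end{document}
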